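\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\what}[1]{\widehat{#1}}
\newcommand{\sketch}{\mathsf{Sketch}}
\newcommand{\dF}{d_{\mathrm{F}}}
\newcommand{\pairs}{\mathcal{P}}

\title{On Privately Releasing Every Effective Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine, up to logarithmic factors, how accurately a differentially
  private mechanism can release the effective resistances between all pairs
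  of vertices of a graph. The reciprocal of a resistance, the effective
  conductance, has sensitivity one, so releasing a single conductance costs
  error of order $1/\eps$. We give a polynomial-time
  $(\eps,\delta)$-edge-private mechanism that releases all $\binom n2$
  conductances of any unweighted graph with error
  $\mathrm{polylog}(n/\delta)/\eps$; weights enter only through their
  logarithm. Earlier guarantees require a large spectral gap and lose
  polynomial factors even then. The mechanism rests on self-bounding
  certificates of stability, one for each vertex, in which each private
  release certifies that the next is safe. Once certified, vertices receive
  correlated noise generated by the graph itself.
\end{abstract}

\section{Introduction}

Releasing a statistic for every pair of vertices in a private graph is
usually much harder than releasing it for one pair. When edge lengths are
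private~\cite{Sealfon16}, one shortest path distance costs constant error,
but all distances together require error
$\widetilde\Omega(n^{1/4})$~\cite{BodwinDeGaHoUpWa24}. The value of one
minimum cut also costs constant error, while the private Gomory--Hu trees of
Aamand et al.~\cite{AamandEtAl24}, which handle all pairs, have error
$\widetilde O(n)$. We consider the third standard pairwise statistic, the
effective resistance, which determines commute times of random
walks~\cite{ChandraRaRuSmTi96} and the sampling probabilities in spectral
sparsification~\cite{SpielmanSr11}. Must one pay a polynomial price here as
well?

To state the problem, fix a public set $V$ of $n \ge 2$ vertices. A graph is
a vector $w$ of nonnegative weights on pairs of vertices. With
$b_{uv} = e_u - e_v$, its Laplacian is
$L = \sum_{\{u,v\}} w_{uv} b_{uv} b_{uv}^T$, and the effective conductance
and resistance between $u$ and $v$ are
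\begin{equation}
  \label{eqn:conductance}
  C_{uv} := \min\left\{\phi^T L \phi \mid \phi_u - \phi_v = 1\right\}
  \quad \mbox{and} \quad
  R_{uv} := 1 / C_{uv}.
\end{equation}
Two graphs are \emph{neighbors} if they differ on only one pair, and there by
at most $1$. We use edge-level differential
privacy~\cite{DworkMcNiSm06, DworkKeMcMiNa06}.

\begin{definition}
  A randomized map $M$ on graphs is \emph{$(\eps,\delta)$-differentially
  private} when, for every event $A$ and all neighbors $w, w'$, we have
  $\P(M(w) \in A) \le e^\eps \P(M(w') \in A) + \delta$.
\end{definition}

Problem~\eqref{eqn:conductance} has a minimizer in $[0,1]^V$, by translation
and truncation, so $C_{uv}$ differs by at most $1$ between neighbors. Adding
unit weight to the pair $\{u,v\}$ itself raises it by exactly $1$, whatever
the graph. Additive error in $C_{uv}$ is therefore the natural measure of
accuracy. On the scale of resistances, it says that a small $R_{uv}$ has
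local sensitivity of order $R_{uv}^2$.

Adding independent Gaussian noise to all conductances gives error
$\widetilde O(n/\eps)$. The closest work to ours is that of Liu, Upadhyay,
and Zou~\cite{LiuUpZo24}, who approximate all effective resistances through a
private synthetic graph. For constant $\eps$, their Laplacian has operator
norm error $\widetilde O(\min\{\Delta, \sqrt n\})$, where $\Delta$ is the
maximum unweighted degree. Inverting it multiplies this error by
$\lambda_2(L)^{-2}$ and requires the spectral gap $\lambda_2(L)$ to exceed
the error. An unweighted graph has $\lambda_2(L) \le \Delta + 1$, so in
effect its gap must exceed $\sqrt n$. This leaves open how accurately the
resistances of a general graph can be released, and even whether constant
factor approximations are possible for all well-connected pairs.

Our starting point is an idea that Asi, Duchi, and Talwar~\cite{AsiDuTa25}
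develop for releasing one parameter of a generalized linear model. They
observe that the curvature of a problem can bound its own change between
neighboring data sets, use this to certify the curvature privately in the
spirit of propose-test-release~\cite{DworkLe09}, and then show that the
certificate keeps a data-dependent noise scale stable. We carry out this
program with $L$ in the role of the Hessian. Their certificate is a minimal
eigenvalue, which here may vanish, and their noise scale is a number, whereas
we must serve $\binom n2$ statistics at once. We therefore use one
certificate per vertex and a matrix-valued noise scale.

We borrow several other ingredients. Gaussian sketches of resistances are due
to Spielman and Srivastava~\cite{SpielmanSr11}, and Blocki et
al.~\cite{BlockiBlDaSh12} show that sketching can itself provide privacy.
Repeatedly halving a ridge parameter appears in streaming
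sparsification~\cite{KapralovLeMuMuSi14} and resembles private
preconditioning~\cite{KamathLiSiUl19}. Our noise is a graph-dependent
relative of the tree and factorization
mechanisms~\cite{DworkNaPiRo10, ChanShSo11, NikolovTaZh13}. It uses the
levels of a skip list~\cite{Pugh90} to eliminate vertices, as in randomized
Laplacian algorithms~\cite{KyngSa16, DurfeeGaGoPe19}.

\subsection{Heuristic derivation, approach, and main result}
\label{sec:heuristics}

We first explain informally why a polylogarithmic error is plausible; the
proofs do not depend on this discussion. Let $G = (L + \mu I)^{-1}$, so that
$b_{uv}^T G b_{uv}$ increases to $R_{uv}$ as $\mu \downarrow 0$. Adding an
edge $\{x,y\}$ changes $G$ by at most $gg^T$, where $g = G b_{xy}$ is the
potential of a unit current from $x$ to $y$.

The diagonal of $G$ plays the role of inverse curvature. If $G(v,v) \le \tau$
for all $v$ in a set $U$, then the submatrix of $G$ on $U$ changes by a
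relative amount $O(\tau)$, however weakly the remaining vertices are
connected. Roughly $\eps^2/\tau^2$ Gaussian samples with this covariance are
then private. The diagonal also bounds its own growth, since it at most
doubles when we halve $\mu$. Samples at one value of $\mu$ can thus certify
the vertices that are safe at the next. A vertex drops out when $G(v,v)$
reaches about $\eps$, and we will see that at this moment the ridge biases
its conductances by only about $1/\eps$.

Those final samples are too few to give more than a constant factor
approximation. To do better, we estimate separately the increment $H$ of $G$
at each halving, which satisfies $b_{uv}^T H b_{uv} \lesssim R_{uv}^2/\tau$
when $G(u,u) \approx \tau$. Suppose we had a stable covariance $K$ such that,
ignoring logarithms,
\begin{equation}
  \label{eqn:wish}
  g^T K^{-1} g \lesssim 1 ~~ \mbox{for every potential } g,
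  \quad \mbox{and} \quad
  b_{uv}^T K b_{uv} \lesssim R_{uv}^2.
\end{equation}
By the first property, $K + \tau H$ again changes by a relative amount
$O(\tau)$, so we may estimate quadratic forms in $K$ and $K + \tau H$ to
relative error $\tau/\eps$. By the second, subtracting the estimates recovers
$b_{uv}^T H b_{uv}$ to within $R_{uv}^2/\eps$, the scale of the local
sensitivity. We obtain $K$ by placing random charges on a nested family of
random vertex sets.

The mechanism thus has three steps: \textbf{(i)} certify vertices while
halving the ridge, \textbf{(ii)} mask each increment with noise
satisfying~\eqref{eqn:wish}, and \textbf{(iii)} add the increments.
Theorem~\ref{theorem:main} shows that for weights at most $W$, the result
satisfies
\begin{equation*}
  \max_{u \neq v} \big|\what C_{uv} - C_{uv}\big|
  \le O(1) \, \frac{1}{\eps} \log^{11/2} \frac{nW}{\delta}
\end{equation*}
with probability at least $1 - \delta$, with no assumption on degrees,
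connectivity, or expansion. Proposition~\ref{proposition:lower} shows that
only the power of the logarithm can improve.

\section{Preliminaries: grounded networks and Gaussian sketches}

Fix $\eps \in (0,1]$, $\delta \in (0, 1/2]$, and a public bound $W \ge 1$,
and let $\Lambda := \lceil \log_2(nW/\delta) \rceil$. We will use that
$\Lambda \ge 2$, $nW \le 2^\Lambda$, and $\delta \ge 2^{-\Lambda}$. When
comparing neighbors, we let $w'$ be the heavier graph and $\{x,y\}$ the pair
on which they differ, and primes mark quantities computed from $w'$. For a
matrix $A$, we write $A[U,Y]$ for the submatrix with rows $U$ and columns $Y$
and set $A[U] = A[U,U]$. We write $\phi_U$ for the restriction of a vector to
$U$, and identify a vector supported on $U$ with its restriction.

\subsection{Grounded networks}

For $\mu > 0$, the Green's function $G = (L + \mu I)^{-1}$ describes the
network in which each vertex is tied to ground by conductance $\mu$. For
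$Z \subset V$, define $G^Z$ by deleting the rows and columns of $L + \mu I$
in $Z$, inverting, and padding with zeros; thus $G^\emptyset = G$.

Let $(X_t)$ be the walk that moves from $u$ to $v$ with probability
$w_{uv}/(\deg u + \mu)$ and otherwise dies, where $\deg u$ is the weighted
degree, and let $\P_x$ be its law from $x$. Let
$\sigma_Z = \inf\{t \ge 0 \mid X_t \in Z\}$, which may be infinite, and
define the sub-probability vector
$\pi_x^Z(z) = \P_x(\sigma_Z < \infty, X_{\sigma_Z} = z)$, supported on $Z$.

\begin{lemma}
  \label{lemma:green}
  Let $Z \subset Y \subset V$.
  \begin{enumerate}[(i)]
  \item We have $0 \preceq G^Z \preceq G$, and
    $G^Z(x,z) = \P_x(\sigma_z < \sigma_Z) \, G^Z(z,z)$ for all $x, z$.
  \item For all $x$, we have $G^Z e_x = G^Y e_x + G^Z \pi_x^Y$.
  \item For neighbors, $(G^Z)' = G^Z - s gg^T$, where $g = G^Z b_{xy}$ and
    $s \in [0,1]$.
  \end{enumerate}
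\end{lemma}
\noindent
These facts are classical (cf.~\cite[Ch.~2]{LyonsPe16}), and
Appendix~\ref{sec:proof-green} gives the short proofs. Three examples show
what a mechanism must contend with.

\begin{example}[Two cliques]
  Let $u$ and $v$ lie in disjoint cliques of size $m$. Then $C_{uv} = 0$, but
  for $\mu = 1$ we have $1/(b_{uv}^T G b_{uv}) = (m+1)/4$. This pair needs a
  ridge of order $1/m$ or less, while an isolated vertex is stable only under
  a large ridge. No single value of $\mu$ serves all vertices.
\end{example}

\begin{example}[A heavy path]
  Take a path of $m$ edges, each of weight $m$. Joining its ends by a unit
  edge raises the conductance of all $m$ consecutive pairs by at least $1/2$.
  Independent Gaussian noise on these pairs must have scale of order
  $\sqrt m$, so we need correlated noise.
\end{example}

\begin{example}[Hubs]
  \label{example:hubs}
  Join $u$ and $v$ by $m$ disjoint paths of length three. Independent unit
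  charges on the interior vertices create a voltage of order
  $\sqrt m \, R_{uv}$ between $u$ and $v$, which is too large
  for~\eqref{eqn:wish}. Vertices that attract many walks need separate
  treatment, and we do not know in advance which they are.
\end{example}

\subsection{Gaussian sketches and their composition}

Our algorithms touch the graph through a single primitive. Given a positive
definite matrix $\Sigma$ indexed by $U \subset V$ and $\alpha \in (0,1/2]$,
the call $\sketch(\Sigma, \alpha)$ draws
$k = \lceil 160 \Lambda/\alpha^2 \rceil$ independent vectors
$\xi_l \sim \mathsf N(0,\Sigma)$ and returns
$\what\Sigma = \frac1k \sum_l \xi_l \xi_l^T$. For each fixed $\phi$, the
$\chi^2$ tail bound~\cite[Example~2.11]{Wainwright19} gives
\begin{equation}
  \label{eqn:chi-square}
  \P\left(|\phi^T (\what\Sigma - \Sigma) \phi|
  > \alpha \, \phi^T \Sigma \phi\right)
  \le 2 e^{-k\alpha^2/8} \le 2 e^{-20\Lambda}.
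\end{equation}
We call the sketch \emph{accurate} if the event in~\eqref{eqn:chi-square}
occurs for none of the at most $n^2$ vectors $e_v$ and $b_{uv}$ with
$u, v \in U$.

We measure the stability of a covariance by
\begin{equation*}
  \dF(\Sigma, \Sigma') :=
  \big\|\Sigma^{-1/2} (\Sigma' - \Sigma) \Sigma^{-1/2}\big\|_{\mathrm F}.
\end{equation*}
Consider a mechanism that chooses the set $U$, the parameter $\alpha$, and
the rule mapping graphs to covariances using only earlier sketches and
auxiliary randomness. Fix neighbors $w, w'$. Given the history, the next call
has covariance $\Sigma$ on $w$ and $\Sigma'$ on $w'$, and we say it is
\emph{$\zeta$-safe} if $\dF(\Sigma,\Sigma') \le \zeta\alpha$.

\begin{lemma}
  \label{lemma:composition}
  Suppose such a mechanism makes at most $m$ calls, and let
  $\zeta \le \eps / (80 \Lambda \sqrt m)$. Assume that for all neighbors
  $w, w'$, and on either of these inputs, all calls are $\zeta$-safe with
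  probability at least $1 - \delta/2$. Then the mechanism is
  $(\eps,\delta)$-differentially private.
\end{lemma}
\noindent
This combines composition conditional on a certificate, as
in~\cite{AsiDuTa25}, with the moment calculation behind truncated
concentrated privacy~\cite{BunDwRoSt18}. The proof is in
Appendix~\ref{sec:proof-composition}.

\section{Resistance release algorithms}
\label{sec:algorithms}

We now describe the mechanism, postponing its stability analysis to
Section~\ref{sec:stability}. It uses the constants
\begin{equation*}
  T := \frac{2^{24} \Lambda^{7/2}}{\eps},
  \qquad J := 3\Lambda,
  \qquad q := 20 \Lambda,
  \qquad \mu_j := 2^{-j} (nW)^2.
\end{equation*}
When $T \ge nW$ the mechanism will release zeros, so we assume $T < nW$.
Write $G_j = (L + \mu_j I)^{-1}$, and for a pair $\{u,v\}$ define
\begin{equation*}
  r_j = r_j(u,v) := b_{uv}^T G_j b_{uv}
  \quad \mbox{and} \quad
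  \gamma_j = \gamma_j(u,v) := \max\{G_j(u,u), G_j(v,v)\}.
\end{equation*}

\subsection{Certifying vertices}

The first algorithm lowers the ridge and keeps a vertex as long as its
estimated Green's function is small.

\begin{algorithm}[Private certificates for vertices]
  \label{alg:certify}
  Set $U_0 = V$. For $j = 0, \ldots, J$:
  \begin{enumerate}[i.]
  \item If $U_j \neq \emptyset$, release
    $\what G_j = \sketch(G_j[U_j], 1/2)$, and set
    $\what r_j(u,v) = b_{uv}^T \what G_j b_{uv}$ for $u, v \in U_j$.
  \item Set $U_{j+1} = \{v \in U_j \mid \what G_j(v,v) \le 1/(4T)\}$.
  \end{enumerate}
  For each pair, let $j(u,v)$ be the largest $j \le J$ with $u, v \in U_j$.
\end{algorithm}

\begin{corollary}
  \label{corollary:certify}
  If the sketches in Algorithm~\ref{alg:certify} are accurate, then
  $G_j(v,v) \le 1/T$ for all $j \le J$ and $v \in U_j$, and every pair
  satisfies
  \begin{equation*}
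    C_{uv} \le \frac{1}{r_{j(u,v)}(u,v)} \le C_{uv} + 6T.
  \end{equation*}
\end{corollary}
\noindent
We derive this from Proposition~\ref{proposition:self-bounding} in
Section~\ref{sec:green-stability}. It reduces our task to estimating
$r_{j(u,v)}$ precisely.

\subsection{Releasing increments}

Let $\p$ be a nonempty set of pairs, and let $p_v$ count the pairs in
$\p$ that contain $v$. A \emph{ladder for $\p$} is the following random chain
of sets. Give vertex $v$ exactly $p_v$ tickets, and give each ticket an
independent height $h$ with $\P(h \ge i) = 2^{-i}$ for $i = 0, 1, \ldots$.
For $i < q$, let $Z_i$ consist of the vertices holding a ticket of height at
least $i$, and let $Z_q = \emptyset$. Then $U := Z_0$ is the set of vertices
appearing in $\p$. For a Green's function $G$, define the \emph{noise
covariance}
\begin{equation}
  \label{eqn:noise}
  K := \sum_{i=1}^q B_i B_i^T,
  \quad \mbox{where} \quad
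  B_i := G^{Z_i}[U, Z_{i-1}].
\end{equation}
Term $i$ is the covariance of the voltages on $U$ when we ground $Z_i$ and
place independent standard Gaussian charges on $Z_{i-1}$.
Lemma~\ref{lemma:potentials} shows that $K \succ 0$.

Because of Example~\ref{example:hubs}, we can only guarantee that $K$ is
small for most pairs in $\p$. The next algorithm tests which pairs these are
and repeats on the others, giving more tickets to the vertices that remain.

\begin{algorithm}[Releasing the increments $r_j - r_{j-1}$]
  \label{alg:increment}
  \textbf{Require:} a level $j \ge 1$, a scale $\tau \le 6/T$, and a set $\p$
  of pairs in $U_j$.

  Set $\alpha = \tau T/16$. Repeat $8\Lambda$ times, stopping if $\p$ is
  empty:
  \begin{enumerate}[i.]
  \item Draw a fresh ladder for $\p$, and let $K$ be the
    covariance~\eqref{eqn:noise} for $G = G_j$.
  \item Release $\what K = \sketch(K, \alpha)$ and
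    $\what S = \sketch(K + \tau (G_j - G_{j-1})[U], \alpha)$.
  \item For each $\{u,v\} \in \p$ with
    $b_{uv}^T \what K b_{uv} \le 48 q \, \what r_j(u,v)^2$, remove the pair
    from $\p$ and set
    \begin{equation*}
      \what D_j(u,v) = \frac{1}{\tau} \, b_{uv}^T (\what S - \what K) b_{uv}.
    \end{equation*}
  \end{enumerate}
\end{algorithm}

\subsection{Releasing the conductances}

\begin{algorithm}[Releasing all effective conductances]
  \label{alg:main}
  If $T \ge nW$, return $\what C = 0$. Otherwise:
  \begin{enumerate}[i.]
  \item Run Algorithm~\ref{alg:certify}, and initialize every
    $\what D_j(u,v)$ to $0$.
  \item For each $j = 1, \ldots, J$ and each integer power of two
    $\tau \in [1/(2\mu_0), 6/T]$, run Algorithm~\ref{alg:increment} on the
    pairs $\{u,v\} \subset U_j$ satisfying
    \begin{equation*}
      \tau/4 < \max\big\{\what G_j(u,u), \what G_j(v,v)\big\} \le \tau/2.
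    \end{equation*}
  \item For each pair, return
    \begin{equation*}
      \what C_{uv} = \bigg(\max\bigg\{\sum_{j=1}^{j(u,v)} \what D_j(u,v), ~
      \frac12 \what r_{j(u,v)}(u,v) \bigg\}\bigg)^{-1}.
    \end{equation*}
  \end{enumerate}
\end{algorithm}

\begin{theorem}
  \label{theorem:main}
  Algorithm~\ref{alg:main} is $(\eps,\delta)$-differentially private over all
  graphs with nonnegative weights. There is a numerical constant $c$ such
  that on any graph with weights at most $W$, with probability at least
  $1 - \delta$,
  \begin{equation*}
    \max_{u \neq v} \big|\what C_{uv} - C_{uv}\big|
    \le \mathsf{err} := c \, \frac{\Lambda^{11/2}}{\eps}.
  \end{equation*}
\end{theorem}
\noindent
Section~\ref{sec:proof-main} contains the proof.

With exact arithmetic and sampling, the algorithm runs in time polynomial in
$n$ and $\Lambda$. It makes $O(\Lambda^3)$ sketches, each requiring
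$O(\Lambda)$ matrix inversions. It needs only the Wishart matrix
$\what\Sigma$, so when $k > n$ the Bartlett decomposition avoids drawing the
individual samples.

\subsection{Optimality and commentary}

On the event in Theorem~\ref{theorem:main}, the estimates
$\what R_{uv} = 1/\what C_{uv}$ satisfy
\begin{equation*}
  \big|\what R_{uv} - R_{uv}\big| \le 2 \, \mathsf{err} \cdot R_{uv}^2
  \quad \mbox{whenever} \quad
  R_{uv} \le \frac{1}{2 \, \mathsf{err}}.
\end{equation*}
Each such resistance is released at the scale of its own local sensitivity,
even if the graph is disconnected. As $R_{uv} \le 2/\lambda_2(L)$, the error
is at most $8 \, \mathsf{err}/\lambda_2(L)^2$ for all pairs once
$\lambda_2(L) \ge 4 \, \mathsf{err}$. This removes the factor
$\min\{\Delta,\sqrt n\}$ from both the error and the gap requirement of the
spectral approach. The mechanism of~\cite{LiuUpZo24} does, however, provide
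pure privacy and a synthetic graph, which ours does not.

Standard two-point and packing arguments show that the scaling $1/\eps$ is
necessary near every graph, and that at least one logarithm is necessary in
the worst case.

\begin{proposition}
  \label{proposition:lower}
  Let $\what C$ be any $(\eps,\delta)$-differentially private estimator.
  \begin{enumerate}[(i)]
  \item Let $\delta \le \eps/10$. Take any graph and any pair $\{u,v\}$, and
    form a second graph by adding $\lfloor 1/\eps \rfloor$ to $w_{uv}$. On
    one of the two, $|\what C_{uv} - C_{uv}| \ge 1/(4\eps)$ with probability
    at least $1/6$.
  \item Let $\delta \le n^{-2}$, and let the integer $m \ge 1$ satisfy
    $m \le n/4$ and $m < \eps^{-1}\log(2n/9)$. On some unweighted graph,
    $\max_{u \ne v} |\what C_{uv} - C_{uv}| \ge m/4$ with probability at
    least $1/3$.
  \end{enumerate}
\end{proposition}
\noindent
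Appendix~\ref{sec:proof-lower} gives the details.

\section{Green's function and noise stability guarantees}
\label{sec:stability}

The analysis needs two kinds of estimates. Section~\ref{sec:green-stability}
shows that the diagonal of $G$ controls its own changes, the bias of the
ridge, and the size of the increments. Section~\ref{sec:noise-stability}
shows that the covariance~\eqref{eqn:noise} satisfies~\eqref{eqn:wish} and is
stable on certified vertices.

\subsection{Stability bounds for the Green's function}
\label{sec:green-stability}

\begin{proposition}
  \label{proposition:self-bounding}
  The following hold for all $j$, with $j \ge 1$ where $j - 1$ appears.
  \begin{enumerate}[(i)]
  \item For neighbors, $1/G_j(v,v) \le 1/G_j'(v,v) \le 1/G_j(v,v) + 1$.
  \item We have $G_{j-1} \preceq G_j \preceq 2 G_{j-1}$ and
    $\mu_j \le 1/G_j(v,v) \le \min\{\deg v + \mu_j, \, n \mu_j\}$.
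  \item For each pair, $C_{uv} \le 1/r_j \le C_{uv} + 1/\gamma_j$.
  \item For each pair, $0 \le r_j - r_{j-1} \le 2 r_j^2/\gamma_j$.
  \item If $G_j(v,v) \le \gamma$ for all $v \in U$, then for neighbors,
    $\dF(G_j[U], G_j'[U]) \le 2\gamma$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\mathcal E(\phi) = \phi^T (L + \mu_j I) \phi$. Then
  \begin{equation*}
    \frac{1}{G_j(v,v)} = \min_{\phi_v = 1} \mathcal E(\phi)
    \quad \mbox{and} \quad
    \frac{1}{r_j} = \min_{\phi_u - \phi_v = 1} \mathcal E(\phi).
  \end{equation*}
  The first minimum is attained at $\chi^v := G_j e_v / G_j(v,v)$, which lies
  in $[0,1]^V$ by Lemma~\ref{lemma:green}(i). Passing to $w'$ lowers no
  energy and raises that of $\chi^v$ by at most $1$, which gives (i). For
  (ii), the matrix inequalities and the bound $G_j \preceq I/\mu_j$ follow by
  diagonalizing $L$, and the remaining bounds follow by taking
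  $\phi = e_v$ and $\phi = \mathbf 1$.

  The first inequality in (iii) holds because
  $\mathcal E(\phi) \ge \phi^T L \phi$. For the second, let
  $\phi \in [0,1]^V$ solve~\eqref{eqn:conductance} with $\phi_u = 1$ and
  $\phi_v = 0$, and let $\psi = \min\{\phi, \chi^u\}$ coordinatewise. Then
  $\psi_u = 1$, $\psi_v = 0$, and $0 \le \psi \le \chi^u$. For any vertices
  $z, z'$ we also have
  \begin{equation*}
    (\psi_z - \psi_{z'})^2
    \le (\phi_z - \phi_{z'})^2 + (\chi^u_z - \chi^u_{z'})^2.
  \end{equation*}
  Hence $1/r_j \le \mathcal E(\psi) \le C_{uv} + 1/G_j(u,u)$. The same
  argument applies with $u$ and $v$ exchanged.

  Parts (ii) and (iii) now give (iv), because
  \begin{equation*}
    r_j - r_{j-1}
    = r_j r_{j-1} \Big(\frac{1}{r_{j-1}} - \frac{1}{r_j}\Big)
    \le \frac{r_j^2}{\gamma_{j-1}} \le \frac{2 r_j^2}{\gamma_j}.
  \end{equation*}

  For (v), Lemma~\ref{lemma:green}(ii) with $Z = \emptyset$ and $Y = U$ shows
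  that $(G_j b_{xy})_U = G_j[U] \xi$ for $\xi = \pi_x^U - \pi_y^U$. By
  Lemma~\ref{lemma:green}(iii), $\dF(G_j[U], G_j'[U]) \le \xi^T G_j[U] \xi$.
  This is at most $2\gamma$, as $G_j[U]$ has entries in $[0,\gamma]$ and
  $\xi$ is a difference of two sub-probability vectors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:certify}]
  We have $G_0(v,v) \le 1/\mu_0 \le 1/T$. If $v \in U_{j+1}$, then
  \begin{equation*}
    G_{j+1}(v,v) \le 2 G_j(v,v) \le 4 \what G_j(v,v) \le 1/T,
  \end{equation*}
  proving the first claim. Since $G_J(v,v) \ge 1/(n\mu_J) \ge 1$, the set
  $U_J$ is empty. So for $j = j(u,v)$, one of the two vertices fails the test
  at level $j$, and accuracy gives $\frac32 \gamma_j > 1/(4T)$. Apply
  Proposition~\ref{proposition:self-bounding}(iii).
\end{proof}

\subsection{Stability bounds for the noise covariance}
\label{sec:noise-stability}

Fix a Green's function $G$ and a chain
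$U = Z_0 \supset Z_1 \supset \cdots \supset Z_q = \emptyset$. Let
$B = [B_1 \cdots B_q]$ be as in~\eqref{eqn:noise}, so that $K = BB^T$. Our
first lemma says that $K$ hides every potential, including those whose source
is outside $U$.

\begin{lemma}
  \label{lemma:potentials}
  We have $K \succ 0$, and for all $l \le q$ and $\xi \in \R^V$,
  \begin{equation*}
    \big\|K^{-1/2} (G^{Z_l} \xi)_U\big\|_2 \le \sqrt q \, \|\xi\|_1.
  \end{equation*}
\end{lemma}
\begin{proof}
  The vector $G^{Z_0} e_x$ vanishes on $U$. Applying
  Lemma~\ref{lemma:green}(ii) along the chain therefore gives
  \begin{equation*}
    (G^{Z_l} e_x)_U = \sum_{i=1}^l B_i \pi_x^{Z_{i-1}} = B \pi
  \end{equation*}
  for a vector $\pi$ with $\|\pi\|_2^2 \le l \le q$. Taking $l = q$ and
  $x \in U$ shows that the range of $B$ contains the columns of $G[U]$, so
  $K \succ 0$. The matrix $K^{-1/2} B$ has orthonormal rows, which proves the
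  bound for $\xi = e_x$. The triangle inequality extends it to all $\xi$.
\end{proof}

The other properties of $K$ depend on two statistics of the walk:
\begin{equation*}
  \nu(x) := \sum_{i=1}^q \sum_{z \in Z_{i-1}} \P_x(\sigma_z < \sigma_{Z_i})
  \quad \mbox{and} \quad
  \kappa(u) := \sum_{i=1}^q \sum_{z \in Z_{i-1}}
  \P_z(\sigma_u < \sigma_{Z_i}).
\end{equation*}
The first counts the charges that a walk from $x$ reaches, and it governs
privacy. The second counts the charges whose walks reach $u$, and it governs
accuracy.

\begin{proposition}
  \label{proposition:noise-stable}
  Let $G = G_j$ with $j \ge 1$ and $H = (G_j - G_{j-1})[U]$. Assume that
  $G(v,v) \le \gamma \le 1/(6q)$ for all $v \in U$, and consider neighbors
  for which $\nu(x), \nu(y) \le 4q$. Then for all $\tau \ge 0$,
  \begin{equation*}
    \dF(K + \tau H, \, K' + \tau H') \le 18 q \gamma + 13 q \tau.
  \end{equation*}
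\end{proposition}

\begin{proposition}
  \label{proposition:noise-small}
  For all $u, v \in U$, we have
  $b_{uv}^T K b_{uv} \le (\kappa(u) + \kappa(v)) (b_{uv}^T G b_{uv})^2$.
\end{proposition}

\begin{proposition}
  \label{proposition:ladder}
  Fix a graph, a ridge $\mu > 0$, and a nonempty set $\p$ of pairs, and draw
  a ladder for $\p$.
  \begin{enumerate}[(i)]
  \item For each $x \in V$, we have $\P(\nu(x) > 4q) \le 2 n^2 2^{-q}$.
  \item The expected number of pairs $\{u,v\} \in \p$ with
    $\kappa(u) + \kappa(v) > 8q$ is at most $(\frac14 + n^2 2^{-q}) |\p|$.
  \end{enumerate}
\end{proposition}

\subsection{Proofs of noise stability}

\subsubsection{Proof of Proposition~\ref{proposition:noise-stable}}

Let $g_i = G^{Z_i} b_{xy}$. Lemma~\ref{lemma:green}(iii) gives
$B_i' - B_i = -s_i (g_i)_U (g_i)_{Z_{i-1}}^T$ with $s_i \in [0,1]$, and
Lemma~\ref{lemma:potentials} gives $\|K^{-1/2} (g_i)_U\|_2^2 \le 4q$. For
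$z \in U$ we have $G^{Z_i}(z,z) \le \gamma$. The entries of $G^{Z_i}$ are
nonnegative, so Lemma~\ref{lemma:green}(i) implies
\begin{equation*}
  g_i(z)^2 \le G^{Z_i}(x,z)^2 + G^{Z_i}(y,z)^2
  \le \gamma^2 \big(\P_x(\sigma_z < \sigma_{Z_i})
  + \P_y(\sigma_z < \sigma_{Z_i})\big).
\end{equation*}
Thus $E := K^{-1/2}(B' - B)$ satisfies
\begin{equation*}
  \|E\|_{\mathrm F}^2 \le 4q \gamma^2 (\nu(x) + \nu(y)) \le 32 q^2 \gamma^2,
\end{equation*}
and $\|E\|_{\mathrm F} \le 6 q \gamma \le 1$. Writing $Q = K^{-1/2} B$, which
has orthonormal rows, we obtain
\begin{equation*}
  \big\|K^{-1/2} (K' - K) K^{-1/2}\big\|_{\mathrm F}
  = \|Q E^T + E Q^T + E E^T\|_{\mathrm F}
  \le 3 \|E\|_{\mathrm F} \le 18 q \gamma.
\end{equation*}

We turn to $H$. By Lemma~\ref{lemma:green}(iii),
$H' - H = s_- g_- g_-^T - s_+ g_+ g_+^T$, where $s_\pm \in [0,1]$,
$g_+ = (G_j b_{xy})_U$, and $g_- = (G_{j-1} b_{xy})_U$. The resolvent
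identity gives
\begin{equation*}
  G_{j-1} b_{xy} = G_j \xi
  \quad \mbox{for} \quad
  \xi = b_{xy} - \mu_j G_{j-1} b_{xy}.
\end{equation*}
The columns of $\mu_j G_{j-1}$ are nonnegative and sum to $1/2$, so
$\|\xi\|_1 \le 3$. Lemma~\ref{lemma:potentials} with $l = q$ now yields
$\|K^{-1/2} (H' - H) K^{-1/2}\|_{\mathrm F} \le 4q + 9q = 13q$.

Finally, $\Sigma := K + \tau H \succeq K$, so $\Sigma^{-1/2} K^{1/2}$ has
operator norm at most $1$. Both bounds therefore remain true with
$\Sigma^{-1/2}$ in place of $K^{-1/2}$, and the triangle inequality completes
the proof.

\subsubsection{Proof of Proposition~\ref{proposition:noise-small}}

Let $r = b_{uv}^T G b_{uv}$, fix $i$, and let $f = G^{Z_i} b_{uv}$. By
Lemma~\ref{lemma:green}(i), $f(u) \ge 0 \ge f(v)$ and $f(u) - f(v) \le r$, so
both values have magnitude at most $r$. Apply Lemma~\ref{lemma:green}(ii)
with $Y = Z_i \cup \{u,v\}$ and take the inner product with $b_{uv}$. As
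$G^Y b_{uv} = 0$, this gives $f(z) = f^T \pi_z^Y$. Because $f$ vanishes on
$Z_i$, Jensen's inequality implies
\begin{equation*}
  f(z)^2 \le r^2 \big(\P_z(\sigma_u < \sigma_{Z_i})
  + \P_z(\sigma_v < \sigma_{Z_i})\big).
\end{equation*}
Now use $\|B_i^T b_{uv}\|_2^2 = \sum_{z \in Z_{i-1}} f(z)^2$ and sum over
$i$.

\subsubsection{Proof of Proposition~\ref{proposition:ladder}}

In this proof we redefine $Z_q$ as the set of vertices holding a ticket of
height at least $q$. There are $2|\p| \le n^2$ tickets, so this alters the
ladder with probability at most $n^2 2^{-q}$. It then suffices to prove the
two claims with the bounds $2^{-q}$ and $|\p|/4$.

The walk is independent of the heights. Given its trajectory, list the
tickets of the vertices it visits, ordering vertices by their first visits
and the tickets of each vertex in a fixed way. The heights along this list
are independent. Moreover, if $\sigma_z < \sigma_{Z_i}$, then all tickets of
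$z$ precede every listed ticket of height at least $i$.

For (i), start the walk at $x$ and extend the list with infinitely many
independent tickets. Let $M_i$ count the tickets of height $i-1$ that precede
the first ticket of height at least $i$. Each $z \in Z_{i-1}$ with
$\sigma_z < \sigma_{Z_i}$ holds such a ticket. Hence $\nu(x)$ is at most the
expectation of $M = \sum_{i \le q} M_i$ given the ladder.

To find the law of $M$, scan the list, beginning at the first ticket with
$i = 1$. At each step the current ticket is known to have height at least
$i - 1$, and we reveal whether its height is at least $i$, which is a fair
coin flip. On heads, we increase $i$ and stay. On tails, the ticket counts
toward $M_i$, and we move to the next ticket of height at least $i-1$. So $M$
is the number of tails before the $q$th head, and
\begin{equation*}
  \E[(3/2)^M] = \Big(\sum_{t \ge 0} 2^{-t-1} (3/2)^t\Big)^q = 2^q.
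\end{equation*}
The inequalities of Jensen and Markov give
$\P(\nu(x) > 4q) \le 2^q (2/3)^{4q} \le 2^{-q}$.

For (ii), start the walk at $z \in U$, and let $N_i$ be the number of listed
tickets before the first of height at least $i$, or all of them if there is
none. Then
$\sum_u p_u \mathbf 1\{\sigma_u < \sigma_{Z_i}\} \le N_i$, and the left side
vanishes if $z \in Z_i$. For $z$ to lie in $Z_{i-1} \setminus Z_i$, one of
its $p_z$ tickets must have height exactly $i-1$. A given ticket does so with
probability $2^{-i}$. Conditionally on this, the other tickets contribute at
most $2^i - 1$ to $N_i$ in expectation, so $N_i$ has mean at most $2^i$.
Consequently
\begin{equation*}
  \E\Big[\mathbf 1\{z \in Z_{i-1}\} \sum_u p_u \,
  \P_z(\sigma_u < \sigma_{Z_i})\Big] \le p_z \cdot 2^{-i} \cdot 2^i = p_z.
\end{equation*}
Summing over $z$ and $i$ gives
\begin{equation*}
  \E \sum_{\{u,v\} \in \p} (\kappa(u) + \kappa(v))
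  = \E \sum_u p_u \kappa(u) \le q \sum_z p_z = 2q |\p|,
\end{equation*}
and (ii) follows from Markov's inequality.

\section{Privacy and accuracy: the proof of Theorem~\ref{theorem:main}}
\label{sec:proof-main}

If $T \ge nW$, the output is constant and has error
$C_{uv} \le \deg u \le nW \le T$, so assume $T < nW$.

The interval $[1/(2\mu_0), 6/T]$ contains at most $2\Lambda$ powers of two.
We therefore run Algorithm~\ref{alg:increment} at most $6\Lambda^2$ times,
draw at most $48\Lambda^3$ ladders, and make at most $m = 100\Lambda^3$
sketches. Let $\mathcal A$ be the event that all sketches are accurate. On
any input, applying~\eqref{eqn:chi-square} to each call conditionally on its
past gives
\begin{equation*}
  \P(\mathcal A^c) \le 200 \Lambda^3 n^2 e^{-20\Lambda} \le \delta/8.
\end{equation*}
When the sketches of Algorithm~\ref{alg:certify} are accurate, a pair passed
to Algorithm~\ref{alg:increment} with parameters $(j,\tau)$ satisfies
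\begin{equation}
  \label{eqn:scale}
  \gamma_j \le \tau < 6 \gamma_j.
\end{equation}

\subsection{Privacy}

Fix neighbors $w, w'$ and run the algorithm on either one. Let $\mathcal B$
be the event that every ladder satisfies $\nu(x), \nu(y) \le 4q$, where $\nu$
refers to the lighter graph $w$ and the ridge in use. Given the history, each
ladder is drawn afresh for a known set $\p$, so
Proposition~\ref{proposition:ladder}(i) gives
\begin{equation*}
  \P(\mathcal B^c) \le 192 \Lambda^3 n^2 2^{-20\Lambda} \le \delta/8.
\end{equation*}
We claim that on $\mathcal A \cap \mathcal B$, every call is $\zeta$-safe for
$\zeta = 800 q/T$.

On $\mathcal A$, our certificates bound the Green's function of the input,
which may be $w'$. Proposition~\ref{proposition:self-bounding}(i) transfers
them: if a diagonal entry is at most $t \le 1/2$ on either graph, it is at
most $2t$ on $w$.

For a call in Algorithm~\ref{alg:certify}, Corollary~\ref{corollary:certify}
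thus gives $G_j(v,v) \le 2/T$ on $U_j$ for the graph $w$.
Proposition~\ref{proposition:self-bounding}(v) bounds $\dF$ by
$4/T \le \zeta/2$, as required.

For a call in Algorithm~\ref{alg:increment}, inequality~\eqref{eqn:scale}
likewise gives $G_j(v,v) \le 2\tau$ on $U$ for the graph $w$, and
$2\tau \le 12/T \le 1/(6q)$. Apply Proposition~\ref{proposition:noise-stable}
with $\gamma = 2\tau$ to $K$ and to $K + \tau H$. In both cases $\dF$ is at
most
\begin{equation*}
  49 q \tau = 784 q \alpha / T \le \zeta \alpha.
\end{equation*}

This proves the claim. Our choice of $T$ gives
$\zeta = 16000\Lambda/T \le \eps/(800 \Lambda^{5/2})
= \eps/(80\Lambda\sqrt m)$, so Lemma~\ref{lemma:composition} shows that the
algorithm is $(\eps,\delta)$-differentially private.

\subsection{Accuracy}

Now let the weights be at most $W$. We first show that every increment
receives an estimate. Condition on any accurate outcome of
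Algorithm~\ref{alg:certify}. For $j \ge 1$ and a pair in $U_j$, exactly one
power of two $\tau$ satisfies the inequalities in step ii of
Algorithm~\ref{alg:main}, and it obeys~\eqref{eqn:scale}.
Proposition~\ref{proposition:self-bounding}(ii) and
Corollary~\ref{corollary:certify} give $1/(2\mu_0) \le \gamma_j \le 1/T$, so
this $\tau$ is in the range that the algorithm considers.

Consider a round of Algorithm~\ref{alg:increment} and a remaining pair. If
$\kappa(u) + \kappa(v) \le 8q$ and $\what K$ is accurate in the direction
$b_{uv}$, then Proposition~\ref{proposition:noise-small} gives
\begin{equation*}
  b_{uv}^T \what K b_{uv} \le 12 q r_j^2 \le 48 q \, \what r_j^{\,2},
\end{equation*}
and the pair is removed. By Proposition~\ref{proposition:ladder}(ii), each
round multiplies the expected size of $\p$ by at most
$\frac14 + n^2 2^{-q} + 2e^{-20\Lambda} \le \frac12$. The probability that
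some run ends with $\p \neq \emptyset$ is then at most
$6\Lambda^2 n^2 2^{-8\Lambda} \le \delta/8$.

So with probability at least $1 - \delta$, the event $\mathcal A$ holds and
every run removes all of its pairs. Work on this event, and fix a pair and
$1 \le j \le j(u,v)$. In the round that sets $\what D_j$, the test and
accuracy imply
\begin{equation*}
  b_{uv}^T K b_{uv} \le 96 q \, \what r_j^{\,2} \le 216 q r_j^2.
\end{equation*}
Proposition~\ref{proposition:self-bounding}(iv) and~\eqref{eqn:scale} give
$\tau (r_j - r_{j-1}) \le 12 r_j^2$. As $\alpha/\tau = T/16$, the accuracy of
$\what K$ and $\what S$ yields
\begin{equation*}
  \big|\what D_j - (r_j - r_{j-1})\big|
  \le \frac{\alpha}{\tau}
  \left(2 b_{uv}^T K b_{uv} + \tau (r_j - r_{j-1})\right)
  \le 28 q T r_j^2.
\end{equation*}

Let $r = r_{j(u,v)}$. Corollary~\ref{corollary:certify} gives
$1/r \le nW + 6T \le 7nW$, so $r_0 \le 2/\mu_0 \le 98 r^2$. Summing the
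increments and using $r_j \le r$, we obtain
\begin{equation*}
  \Big|\sum_{j=1}^{j(u,v)} \what D_j - r\Big| \le A r^2,
  \quad \mbox{where} \quad A := 98 + 28 q J T.
\end{equation*}
The quantity $\frac12 \what r_{j(u,v)}$ lies in $[r/4, r]$. The maximum
$\widetilde r = 1/\what C_{uv}$ in step iii therefore satisfies both
$|\widetilde r - r| \le A r^2$ and $\widetilde r \ge r/4$. Using
Corollary~\ref{corollary:certify} once more,
\begin{equation*}
  \big|\what C_{uv} - C_{uv}\big|
  \le \frac{|\widetilde r - r|}{\widetilde r \, r} + 6T
  \le 4A + 6T = O(\Lambda^2 T) = O(\Lambda^{11/2}/\eps).
\end{equation*}

\section{Discussion}

Up to logarithmic factors, releasing every effective resistance of a graph is
no harder than releasing one. What lets the self-bounding certificates
of~\cite{AsiDuTa25} work here without a spectral gap is that they localize.
Seen from the certified vertices, the potential of any edge is that of a
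bounded charge on those same vertices, so the rest of the graph needs no
certificate.

Several questions remain. Our upper and lower bounds differ by powers of a
logarithm, and the constants are far too large for practical use. The
certificates can fail, so the analysis requires $\delta > 0$, and we do not
know whether pure privacy allows the same accuracy. The mechanism also
returns a table of numbers. An exhaustive search converts this table into a
private synthetic graph with at most twice the error, because the input is
itself a candidate, but we have no efficient way to find such a graph.

\appendix

\section{Technical appendices}

\subsection{Proof of Lemma~\ref{lemma:green}}
\label{sec:proof-green}

For any $\xi$, the quantity $\xi^T G^Z \xi$ is the maximum of
$2\xi^T\phi - \phi^T (L + \mu I) \phi$ over $\phi$ vanishing on $Z$, which
gives $0 \preceq G^Z \preceq G$. Expanding the inverse in a Neumann series
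shows that $(\deg z + \mu) G^Z(x,z)$ is the expected number of visits to $z$
before time $\sigma_Z$ under $\P_x$. The strong Markov property at $\sigma_z$
gives the rest of (i). Splitting the visits at time $\sigma_Y \le \sigma_Z$
gives
\begin{equation*}
  G^Z(x,z) = G^Y(x,z) + \sum_{v \in Y} \pi_x^Y(v) \, G^Z(v,z),
\end{equation*}
which is (ii) by symmetry of the matrices. If $w'_{xy} - w_{xy} = a \in
[0,1]$, the Sherman--Morrison formula gives (iii) with
$s = a/(1 + a \, b_{xy}^T G^Z b_{xy})$.

\subsection{Proof of Lemma~\ref{lemma:composition}}
\label{sec:proof-composition}

We begin with one sample. Suppose $\dF(\Sigma,\Sigma') \le \eta$ and
$1 \le t \le 1/(4\eta)$, and let $f_0, f_1$ be the densities of
$\mathsf N(0,\Sigma)$ and $\mathsf N(0,\Sigma')$, in either order. Let
$1 + \beta_i$ be the eigenvalues of $\Sigma^{-1/2} \Sigma' \Sigma^{-1/2}$.
Under $f_0$, the log likelihood ratio $\log(f_0/f_1)$ has the law of
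$\frac12 \sum_i (\lambda_i N_i^2 - \log(1 + \lambda_i))$ for independent
standard normals $N_i$. Here $\lambda_i$ is $\beta_i$ or
$-\beta_i/(1+\beta_i)$, according to the order, so
$\sum_i \lambda_i^2 \le 4\eta^2$ and $|t\lambda_i| \le 1/2$. Since
$-\log(1-a) \le a + a^2$ for $|a| \le 1/2$,
\begin{equation*}
  \log \E_{f_0}\big[(f_0/f_1)^t\big]
  = -\frac12 \sum_i \big(\log(1 - t\lambda_i) + t \log(1 + \lambda_i)\big)
  \le \frac{t^2 + t}{2} \sum_i \lambda_i^2 \le 4 t^2 \eta^2.
\end{equation*}

Now consider the transcript of all samples and auxiliary randomness, of which
the output is a function. Run the mechanism on either neighbor, and let
$\ell$ be the log likelihood ratio of the transcript against the other. It is
a sum over calls, since the auxiliary randomness has the same conditional law
on both inputs. Let $\ell_{\mathrm{safe}}$ be the sum over $\zeta$-safe
calls, and set $t = 4\Lambda/\eps$. A safe call uses
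$k \le 161\Lambda/\alpha^2$ samples, each with $\eta = \zeta\alpha \le
1/(4t)$. Whether a call is safe is determined before its samples are drawn,
so successive conditioning gives
\begin{equation*}
  \E[e^{t \ell_{\mathrm{safe}}}]
  \le \exp\left(4 t^2 \cdot 161 \Lambda \zeta^2 m\right) \le e^{2\Lambda}.
\end{equation*}
Hence $\P(\ell_{\mathrm{safe}} > \eps) \le e^{-2\Lambda} \le \delta/2$. As
$\ell = \ell_{\mathrm{safe}}$ with probability at least $1 - \delta/2$, we
have $\P(\ell > \eps) \le \delta$, which implies
$(\eps,\delta)$-differential privacy.

\subsection{Proof of Proposition~\ref{proposition:lower}}
\label{sec:proof-lower}

If two graphs are joined by a chain of $m$ neighbors, their output laws
satisfy $P_1(A) \le e^{m\eps}(P_0(A) + m\delta)$.

For (i), let $m = \lfloor 1/\eps \rfloor \ge 1/(2\eps)$. The two graphs have
conductances $C_{uv}$ and $C_{uv} + m$. Suppose that on both, the error is at
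least $m/2$ with probability less than $1/6$. The event
$A = \{\what C_{uv} \ge C_{uv} + m/2\}$ then gives
$\frac56 \le e(\frac16 + \frac1{10})$, which is false.

For (ii), let the base graph be a star with center $o$ and $m$ leaves, and
let $I$ be the set of at least $n/2$ remaining isolated vertices. For
$v \in I$, form $w^v$ by joining $v$ to all the leaves. In $w^v$ we have
$C_{ov} = m/2$, while $C_{ov'} = 0$ for the other $v' \in I$. Let $A_v$ be
the event that $v$ is the only vertex of $I$ with $\what C_{ov} > m/4$. These
events are disjoint, so some $A_v$ has probability at most $2/n$ on the base
graph. If the error on $w^v$ were less than $m/4$ with probability at least
$2/3$, we would have
\begin{equation*}
  \frac23 \le e^{m\eps}\Big(\frac2n + m\delta\Big)
  \le \frac{3 e^{m\eps}}{n},
\end{equation*}
contradicting $m\eps < \log(2n/9)$.

\end{document}
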